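# Averaging images with the Radon cumulative distribution transform: sharp loss of regularity and a golden-ratio threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images can be averaged or morphed by forming a convex combination of their Radon cumulative distribution transforms and inverting it. Here we determine how much smoothness this operation destroys. Consider compactly supported planar images of class $C^s$, with $s$ not an integer, whose positivity sets are connected. In the interior of the Minkowski average of their convex hulls, the average has Hölder–Zygmund exponent $s-1/(1+s)$ if $s<1$, and $s-1/2$ if $s>1$. Both exponents are optimal. For prescribed convex positivity sets, a Baire-generic pair in the $C^s$ closure of the smooth pairs does no better on any open part of that region. In particular, $C^s$ regularity guarantees a locally bounded average in the interior exactly when $s>(\sqrt5-1)/2$. At and below this value, the generic average is unbounded from above and from below near every interior point.

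## I. Introduction

An invertible image transform allows a computation made in transform space to be displayed as an image. Means, interpolants and principal components can then be inspected directly. For a nonlinear transform, however, the inverse of a linear combination may be much less regular than the data.

The Radon cumulative distribution transform (Radon-CDT) of Kolouri, Park and Rohde [1] applies the one-dimensional CDT [2] to every projection of an image. Those authors describe it as invertible throughout transform space, and they illustrate this by interpolating between two faces. The same average appears as the Radon barycenter of Bonneel et al. [3]. Linear combinations of transforms are also used for subspace classification [4] and model reduction [5], [6].

Some limitations are known. Artifacts are discussed in [3], [5], [6], and Rim and Mandli [5] relate the interpolation to wave propagation. Park and Slepčev [7] point out that the interpolant need not be nonnegative. They, and Kitagawa and Takatsu [8], show that the sliced Wasserstein space is not geodesic. We are not aware of an earlier pointwise estimate for the average in terms of the smoothness of the inputs.

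Linear theory suggests an answer. Warping a sinogram by a fixed smooth map gives a Fourier integral operator, and in the plane such operators lose half a derivative in Hölder spaces [9]–[11]. The same critical order governs boundedness for phases that are rough in space but smooth in frequency [12]. One might therefore expect averages of $C^s$ images to be bounded whenever $s>1/2$.

In this paper we show that the interior threshold is instead $(\sqrt5-1)/2\approx0.618$. We also find the exact interior loss for every non-integer $s$, for compactly supported images with connected positivity sets. The additional loss arises because the warp depends on the images. A faint texture in one image corrugates the warp, which then focuses a finer texture in the other image onto a point.

Several of the tools are borrowed. The linearization is an elementary instance of ideas of Bony [13] and Alinhac [14]. The decomposition into sectors follows Seeger, Sogge and Stein [9], with a width adapted to rough phases. The same width occurs in Lebedev's estimates in the Wiener algebra [15]. For $s>1$ our example adapts the classical focusing wave [10], [11]. The main new ingredient is the two-scale example for $s<1$, together with its iteration at the threshold.

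Section II fixes the notation, and Section III states the results. Section IV describes the example, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. The Radon-CDT

By an *image* we mean a continuous, compactly supported function $I:\mathbb R^2\to[0,\infty)$ with $\int I=1$ whose positivity set $\{I>0\}$ is connected. Let $\Omega_I$ be the convex hull of this open set. For $\xi\neq0$ put
$$F(t,\xi)=\int_{z\cdot\xi\le t}I(z)\,dz,\qquad \rho=\partial_tF.$$
We identify an angle $\theta$ with the vector $(\cos\theta,\sin\theta)$. Then $\rho(t,\theta)$ is the sinogram of $I$, and it is positive exactly when $t\in\Omega_I\cdot\theta$. Hence $F(\cdot,\xi)$ has an inverse $Q(\cdot,\xi)$ on $(0,1)$. It satisfies $Q(u,c\xi)=cQ(u,\xi)$ for $c>0$, and $Q(u,-\xi)=-Q(1-u,\xi)$.

The Radon-CDT with respect to a template $I_0$ is
$$\tilde I(t,\theta)=\big(Q(F_0(t,\theta),\theta)-t\big)\sqrt{\rho_0(t,\theta)}.$$
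It is inverted by recovering $\rho$ from $Q$ and applying filtered back-projection. By the Fourier slice theorem, this amounts to
$$\mathscr FI(\xi):=\int I(z)e^{-iz\cdot\xi}dz=\int_0^1e^{-iQ(u,\xi)}du .$$

### B. Measuring smoothness

Fix a smooth even function $\beta\ge0$, supported in $1/2\le|\tau|\le2$, with $\sum_{k\in\mathbb Z}\beta(2^{-k}\tau)=1$ for $\tau\ne0$. For $\nu=1,2,4,\dots$ let $\Delta_\nu$ be the filter with multiplier $\beta(|\xi|/\nu)$. Let $\Delta_0$ be the remaining low-pass filter.

A tempered distribution $A$ is of class $C_*^\sigma$ in an open set $U$ if
$$\sup_K|\Delta_\nu A|=O(\nu^{-\sigma})\quad\text{for every compact }K\subset U.$$
These are the local Hölder–Zygmund classes. For $\sigma>0$ their elements are continuous, and for non-integer $\sigma>0$ they are the usual local Hölder classes.

For $0<s<1$ we take $\|f\|_{C^s}$ to be the maximum of $\|f\|_\infty$ and the Hölder seminorm.

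## III. Averages in the Radon-CDT space

Let $I_1,\dots,I_n$ be images, and fix weights $\alpha_j>0$ with sum one. The combination $\sum\alpha_j\tilde I_j$ corresponds to the quantile function $\bar Q=\sum\alpha_jQ_j$. Let $\bar F$ and $\bar\rho$ be the associated distribution function and density. The inverse Radon-CDT of the combination is the real tempered distribution $A=A[I_1,\dots,I_n]$ given by
$$\mathscr FA(\xi)=\int_0^1e^{-i\bar Q(u,\xi)}du. \tag{1}$$
We call $A$ the *average*. It does not depend on the template, and any integrable function with sinogram $\bar\rho$ must equal it.

We study $A$ in the open convex set $\Omega=\sum\alpha_j\Omega_{I_j}$, whose projections are the intervals on which $\bar\rho>0$. Throughout, $s>0$ is not an integer, and
$$\kappa=\min(s,1),\qquad \sigma=s-\frac1{1+\kappa},\qquad s_*=\frac{\sqrt5-1}2 .$$
Note that $\sigma>0$ exactly when $s>s_*$.

### A. The loss of regularity

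**Theorem 1.** *The average of images $I_1,\dots,I_n\in C^s(\mathbb R^2)$ is of class $C_*^\sigma$ in $\Omega$. That is, for each compact $K\subset\Omega$,*
$$\sup_K|\Delta_\nu A|\le C\nu^{-\sigma}.$$
*One constant serves for all tuples of images that are supported in a fixed disc, bounded in $C^s$, and sufficiently close to $(I_j)$ in the supremum norm. In particular, $A$ is continuous in $\Omega$ if $s>s_*$.*

The proof is in Appendices A–C.

For the converse, take $n=2$ and fix nonempty bounded convex open sets $\Omega_1,\Omega_2$, which may coincide. Let $S$ be the set of pairs of $C^\infty$ images with these positivity sets. Let $X^s$ be the set of pairs with the same positivity sets that are $C^s$ limits of elements of $S$. Positivity on $\Omega_j$ is a countable intersection of open conditions. Thus $X^s$ is a $G_\delta$ subset of the closure of $S$, and it is a Baire space.

**Theorem 2.** *For any fixed positive weights, there is a dense $G_\delta$ set of pairs in $X^s$ whose average has the following properties.*

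1. *For every $\sigma'>\sigma$, it is not of class $C_*^{\sigma'}$ in any nonempty open subset of $\Omega$.*
2. *If $s\le s_*$, it is neither bounded above nor bounded below in any nonempty open subset of $\Omega$.*

One-sided bounds are understood in the sense of distributions. The proof is in Appendices D–F.

### B. Consequences

The following two statements are proved in Appendix F.

**Corollary 3 (positivity).** *Let $I$ be a smooth image with convex positivity set $\Omega$, and let $B$ be an open disc with closure in $\Omega$. Consider pairs of images with positivity set $\Omega$, with fixed weights. If $s>s_*$, every pair sufficiently close to $(I,I)$ in $C^s$ has an average that is positive on $B$. If $s\le s_*$, there are pairs arbitrarily close to $(I,I)$ in $C^s$ whose average is unbounded below on $B$.*

Say that a family of smooth pairs $J^\lambda$ has *resolution* $\lambda$ if $\|\nabla^kJ^\lambda\|_\infty=O(\lambda^k)$ for every $k\ge0$. Here and below, $\lambda\to\infty$ through powers of two.

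**Corollary 4 (overshoot).** *Fix $I\in S$, $x\in\Omega$ and a sufficiently small $\varepsilon>0$. Every family in $S$ of resolution $\lambda$ with $\|J^\lambda-I\|_\infty<\varepsilon$ satisfies $A[J^\lambda](x)=O(\lambda)$. For each $\eta>0$, some such family satisfies $A[J^\lambda](x)\le-\lambda^{1-\eta}$ for all large $\lambda$.*

## IV. Synthetic example

The map $T_j(t,\xi)=Q_j(\bar F(t,\xi),\xi)$ matches a line in the average with a line in $I_j$. For a point $x\in\Omega$, define the *phases* and *amplitudes*
$$\gamma_j(\xi)=T_j(x\cdot\xi,\xi),\qquad b_j(\xi)=\partial_tT_j(x\cdot\xi,\xi).$$
For real $\tau\neq0$ they satisfy $\gamma_j(\tau\xi)=\tau\gamma_j(\xi)$ and $b_j(\tau\xi)=b_j(\xi)$. For any $\gamma$ and $b>0$ with these homogeneities, put
$$L_\nu[\gamma,b]f=\frac1{4\pi^2}\int\beta\Big(\frac{b(\xi)|\xi|}\nu\Big)\,b(\xi)^3e^{i\gamma(\xi)}\mathscr Ff(\xi)\,d\xi .$$
In Appendix B we show that
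$$\Delta_\nu A(x)=\sum_j\alpha_jL_\nu[\gamma_j,b_j]I_j+O(\nu^{1-s-\kappa}). \tag{2}$$
Since $1-\kappa<1/(1+\kappa)$, the error is $o(\nu^{-\sigma})$.

Formula (2) indicates how to build the example for $s<1$. Add to $I_2$ a fan of stripes with frequency $\mu$ and contrast $\mu^{-s}$, drawn along the lines matched with the lines through $x$. This adds to $\gamma_1$ an angular oscillation of size $\mu^{-1-s}$. At frequency $\lambda=\mu^{1+s}$, the oscillation is a phase shift of order one. A suitable texture in $I_1$, with frequency $\lambda$ and contrast $\lambda^{-s}$, is then amplified at $x$ by a factor of order $\mu$. The response has size
$$\mu\lambda^{-s}=\mu^{1-s-s^2},$$
and this exponent vanishes at $s=s_*$.

To state this precisely, let $I\in S$ and let $D_j\subset\Omega_j$ be compact. Write $\mathcal N_\varepsilon$ for the set of smooth pairs $J$ such that each $J_j-I_j$ is supported in $D_j$, has integral zero, and has $C^s$ norm less than $\varepsilon$. For small $\varepsilon$ we have $\mathcal N_\varepsilon\subset S$.

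**Proposition 5.** *Given $I\in S$ and $x\in\Omega$, one can choose $D_1,D_2$ so that, for every sufficiently small $\varepsilon>0$, there are $c,C>0$ with the following properties.*

1. *For every large $\lambda$, some pair in $\mathcal N_\varepsilon$ satisfies $|\Delta_\nu A(x)|\ge c\lambda^{-\sigma}$ for some $\nu\in[\lambda/C,C\lambda]$.*
2. *If $s\le s_*$, then for every $J\in\mathcal N_\varepsilon$ there are families $J^{\lambda,\pm}\in\mathcal N_\varepsilon$ of resolution $\lambda$ such that, for all large $\lambda$,*
$$\pm\big(A[J^{\lambda,\pm}](x)-A[J](x)\big)\ge c\lambda^{-\sigma}.$$

The proof is in Appendix E. The constant $c$ does not depend on $J$. This allows the step to be repeated indefinitely when $\sigma=0$.

## V. Summary and discussion

Averaging in the Radon-CDT space costs exactly $1/(1+\min(s,1))$ derivatives in the interior. For $s>1$ this is the half derivative predicted by linear wave theory. For rougher images the loss is larger, and it approaches a full derivative as $s\to0$. The effect belongs to the continuous transform, so it cannot be attributed to discretization or to the choice of template.

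The results concern the interior region $\Omega$ and make no claim on its boundary or outside it. Baire genericity is a statement about Hölder classes, and does not say how often natural images come close to the worst case. The sharp $L^p$ behavior for finite $p>2$ is not addressed here.

## Appendix

### A. Regularity of the quantile maps

Let $\psi(r)=(2\pi)^{-2}\int\beta(\tau)|\tau|e^{-i\tau r}d\tau$. This is a Schwartz function all of whose moments vanish. Polar coordinates in (1) give
$$\Delta_\nu A(x)=\nu\int_0^\pi\!\!\int\psi(r)\,\bar\rho(x\cdot\theta+r/\nu,\theta)\,dr\,d\theta. \tag{3}$$
In the same way, if $\rho_f$ is the sinogram of $f$,
$$L_\nu[\gamma,b]f=\nu\int_0^\pi b(\theta)^2\!\int\psi(r)\,\rho_f\big(\gamma(\theta)+b(\theta)r/\nu,\theta\big)\,dr\,d\theta. \tag{4}$$

We often use the following *moment estimate*. If a bounded function $G(v)$ equals a polynomial plus $O(|v|^q)$ near $0$, then $\int\psi(r)G(r/\nu)\,dr=O(\nu^{-q})$. The same holds for any Schwartz function with vanishing moments in place of $\psi$.

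For an image $I_j$ we have
$$\partial_tF_j=\int I_j(t\theta+v\theta^\perp)\,dv,\qquad\partial_\theta F_j=-\int v\,I_j(t\theta+v\theta^\perp)\,dv.$$
Hence $F_j$ is jointly $C^{1+s}$ when $I_j\in C^s$. For images supported in a fixed disc, uniform convergence implies $C^1$ convergence of $F_j$.

Fix a tuple of images and a compact set $K\subset\Omega$. For small $v_0>0$, the set
$$\Sigma=\{(x\cdot\theta+v,\theta):x\in K,\ \theta\in S^1,\ |v|\le v_0\}$$
is a compact subset of $\{t\in\Omega\cdot\theta\}$. So $\bar F$ stays away from $0$ and $1$ on $\Sigma$, and each $\rho_j$ is bounded below on a slightly larger range of quantile levels. These bounds persist for tuples supported in a fixed disc and uniformly close to the given one. We call such tuples *nearby*.

Differentiating $\bar Q=\sum\alpha_jQ_j$ and $F_j\circ T_j=\bar F$ gives
$$\bar\rho=H(\rho_1\circ T_1,\dots,\rho_n\circ T_n),\qquad \partial_tT_j=\frac{\bar\rho}{\rho_j\circ T_j}, \tag{5}$$
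where $H(d)=(\sum\alpha_j/d_j)^{-1}$. In particular, $\bar\rho$ is bounded. Facts (a)–(c) below hold uniformly for nearby tuples and $x\in K$. Phases and amplitudes are measured on the unit circle.

**(a)** By the implicit function theorem, $T_j$ is bounded in $C^{1+s}(\Sigma)$ when the images are bounded in $C^s$. Thus $\gamma_j$ is bounded in $C^{1,\kappa}$, and $b_j$ is bounded in $C^{0,\kappa}$ and bounded away from zero. Moreover, $\gamma_j$ varies continuously in $C^1$ under uniform convergence of the images.

**(b)** Suppose two tuples, bounded in $C^s$, differ by $O(N^{-s})$, and their functions $F_j$ differ by $O(N^{-1-s})$. The two-sided bounds on the densities show that $Q_j$, $\bar F$ and $\gamma_j$ differ by $O(N^{-1-s})$. By (5), the amplitudes differ by $O(N^{-s}+N^{-(1+s)\kappa})=O(N^{-s})$.

**(c)** If the images have resolution $N\ge1$, induction in (5) gives $\partial_t^k\bar\rho=O(N^k)$ on $\Sigma$. By (3) and the moment estimate,
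$$|\Delta_\nu A(x)|\le C_k\,\nu\,(N/\nu)^k\quad\text{for all }k\ge0.$$

**(d)** For any two tuples, (1) gives
$$|\mathscr FA-\mathscr FA^*|(\tau\theta)\le|\tau|\sum\alpha_j\int_0^1|Q_j-Q_j^*|\,du=|\tau|\sum\alpha_j\int|F_j-F_j^*|\,dt .$$
Also $|\mathscr FA|\le1$. Hence uniform convergence of images supported in a fixed disc implies convergence of $A$ as a distribution. It also implies uniform convergence of each $\Delta_\nu A$, including $\Delta_0A$.

### B. Proof of the linearization (2)

Fix $\theta$, put $t=x\cdot\theta$, and omit $\theta$ from the notation. All expansions below are uniform for $v$ in a small fixed interval around $0$. The word "polynomial" means one of bounded degree and bounded coefficients.

Let $d(v)=(\rho_j(T_j(t+v)))_j$, which is of class $C^s$. Let $d^*(v)$ be its Taylor polynomial of degree $\lfloor s\rfloor$, so that $d-d^*=O(|v|^s)$. Put
$$G(d)=H(d)-\nabla H(d(0))\cdot d.$$
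On the segment from $d(v)$ to $d^*(v)$ we have $\nabla G=O(|v|^\kappa)$. Therefore
$$G(d(v))=G(d^*(v))+O(|v|^{s+\kappa}).$$
The function $G\circ d^*$ is smooth with bounded derivatives, and $\partial_jH(d(0))=\alpha_jb_j^2$. It follows from (5) that
$$\bar\rho(t+v)=\sum\alpha_jb_j^2\,\rho_j(T_j(t+v))+\text{polynomial}+O(|v|^{s+\kappa}). \tag{6}$$

Next fix $j$ and put $V(v)=T_j(t+v)-\gamma_j$. Then
$$V(v)=b_jv+O(|v|^{1+\kappa}),\qquad V'(v)=b_j+O(|v|^\kappa).$$
Write $\rho_j(\gamma_j+v)=R(v)+e(v)$, where $R$ is the Taylor polynomial and $e(v)=O(|v|^s)$. Since $V\in C^{1+s}$, the difference $R(V(v))-R(b_jv)$ is a polynomial plus $O(|v|^{1+s})$.

For the remainder, set
$$E_j(v)=\frac1{b_j}\int_{b_jv}^{V(v)}e(v')\,dv'=O(|v|^{1+s+\kappa}).$$
Differentiation gives
$$e(V(v))-e(b_jv)=E_j'(v)+e(V(v))\big(1-V'(v)/b_j\big)=E_j'(v)+O(|v|^{s+\kappa}).$$
Together with (6), this yields
$$\bar\rho(t+v)-\sum\alpha_jb_j^2\rho_j(\gamma_j+b_jv)=\text{polynomial}+\sum\alpha_jb_j^2E_j'(v)+O(|v|^{s+\kappa}).$$

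Put $v=r/\nu$ and integrate against $\psi(r)$. After one integration by parts, the term $E_j'$ contributes $-\nu\int\psi'(r)E_j(r/\nu)\,dr=O(\nu^{-s-\kappa})$. The boundary terms and tails decay faster than any power of $\nu$. The other terms contribute $O(\nu^{-s-\kappa})$ by the moment estimate. Comparing (3) with (4) proves (2), uniformly for nearby tuples bounded in $C^s$. ∎

### C. The sector estimate and Theorem 1

**Lemma 6.** *Let $b$ take values in a fixed compact subinterval of $(0,\infty)$. Let $f$ be supported in a fixed disc, with $\|f\|_{C^q}\le1$ for some $q>0$. Then:*

1. *$|L_\nu[\gamma,b]f|\le C\nu^{1-q}$.*
2. *Changing $\gamma$ by at most $d_1$ and $b$ by at most $d_2$ on the unit circle changes $L_\nu[\gamma,b]f$ by at most $C\nu^{1-q}(\nu d_1+d_2)$.*
3. *If $\gamma\in C^{1,\kappa'}$ and $b\in C^{0,\kappa'}$ on the unit circle, with $0<\kappa'\le1$, then $|L_\nu[\gamma,b]f|\le C\nu^{1/(1+\kappa')-q}$. Here $C$ also depends on bounds for those norms.*

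*Proof.* The angular integrand in (4) is $\Lambda(\gamma(\theta),b(\theta))$, where
$$\Lambda(t,b)=\nu b\int\psi\big(\nu(t'-t)/b\big)\rho_f(t',\theta)\,dt'.$$
The functions $\psi$, $\psi'$ and $r\psi'$ all have vanishing moments. So $\Lambda$, $\partial_b\Lambda$ and $\nu^{-1}\partial_t\Lambda$ are $O(\nu^{-q})$. This proves parts 1 and 2.

For part 3 we may assume that $\nu$ is large. Put $\delta=\nu^{-1/(1+\kappa')}$. Take a partition of unity in the angle modulo $\pi$, consisting of $O(1/\delta)$ functions $\chi_i$. Each is supported in an arc of length at most $\delta$ and satisfies $\chi_i^{(k)}=O(\delta^{-k})$. On the $i$th arc, replace $b$ by one of its values $b^i$. By the bound on $\partial_b\Lambda$, the total error is
$$O(\nu^{1-q}\delta^{\kappa'})=O(\nu^{-q}/\delta).$$

We are left with the multipliers $(b^i)^3\chi_i(\xi)\beta(b^i|\xi|/\nu)e^{i\gamma(\xi)}$. Each is supported in two opposite sectors, which we treat separately. Rotate one of them to be centered on the positive $\xi_1$-axis, and write
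$$\gamma(1,m)=y_1+y_2m+E(m),\qquad E(0)=E'(0)=0.$$
With $\xi=(\nu\zeta_1,\nu\delta\zeta_2)$ we have
$$\gamma(\xi)-y\cdot\xi=\zeta_1E_*(\zeta_2/\zeta_1),\qquad E_*(v)=\nu E(\delta v).$$
Because $\nu\delta^{1+\kappa'}=1$, the function $E_*$ is bounded in $C^{1,\kappa'}([-1,1])$.

After removing the factor $e^{iy\cdot\xi}$, the multiplier is therefore a function of $\zeta$ that is bounded in $C^{1,\kappa'}$ and supported in a fixed compact set. So it is bounded in the Sobolev space $H^{1+\kappa'/2}(\mathbb R^2)$. By the Cauchy–Schwarz inequality, its Fourier transform has $L^1$ norm $O(1)$. This norm is unchanged by modulations and by linear changes of variable.

On the support of the multiplier, we may replace $f$ by a sum of boundedly many $\Delta_{\nu'}f$ with $\nu'\asymp\nu$. This sum has supremum norm $O(\nu^{-q})$. Each sector thus contributes $O(\nu^{-q})$, and there are $O(1/\delta)$ sectors. ∎

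Theorem 1 follows from (2), fact (a), and part 3 of the lemma with $q=s$ and $\kappa'=\kappa$. ∎

### D. The effect of a ripple

A *ripple of frequency $N$* is a family of smooth functions $f=f^N$, supported in a fixed disc, such that
$$\|\nabla^kf\|_\infty=O(N^{k-s})\ \text{ for all }k\ge0,\qquad\sup_\Pi\Big|\int_\Pi f\Big|=O(N^{-1-s}).$$
Here $\Pi$ ranges over all half-planes. By interpolation, $\|f\|_{C^q}=O(N^{q-s})$ for every $q>0$.

**Lemma 7.** *Let $s\le s_*$. Let $J=J^N$ and $J+f$ be nearby pairs of resolution $N$, bounded in $C^s$, where $f_1,f_2$ are ripples of frequency $N$. Let $\gamma_j,b_j$ be the phases and amplitudes of $J$. Then, as $N\to\infty$,*
$$A[J+f](x)-A[J](x)=\sum_j\alpha_j\sum_{\nu\ge1}L_\nu[\gamma_j,b_j]f_j+o(N^{-\sigma}).$$

*Proof.* Here $\kappa=s$, $\sigma\le0$ and $1-2s<-\sigma$. Choose $\eta>0$ with $1-2s+2\eta<-\sigma$, and fix $R>1$.

The frequencies $\nu\le R$, including the low-pass term, contribute $o(1)$ to both sides. This follows from (d) and $\|f\|_\infty\to0$. The frequencies $\nu>N^{1+\eta}$ also contribute $o(1)$, by (c) and by Lemma 6(1) with large $q$.

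For the remaining frequencies, apply (2) to both pairs. Then use (b) and Lemma 6(2) to replace the phases and amplitudes of $J+f$ by those of $J$. The total error is at most
$$C\sum_{R<\nu\le N^{1+\eta}}\big(\nu^{1-2s}+\nu^{2-s}N^{-1-s}+\nu^{1-s}N^{-s}\big).$$
The last two terms sum to $O(N^{1-2s+2\eta})$, and so does the first if $s\le1/2$. If $s>1/2$, the first sums to $O(R^{1-2s})$. Multiply by $N^\sigma\le1$, let $N\to\infty$, and then let $R\to\infty$. ∎

### E. Proof of Proposition 5

We use van der Corput's estimates [16, Ch. VIII, §1]. Let $\Phi$ be real and smooth on an interval, and let $a$ have supremum plus total variation at most $3$. Then $|\int ae^{i\Phi}|\le C/d$ if $\Phi'$ is monotone with $|\Phi'|\ge d$. Also $|\int ae^{i\Phi}|\le C/\sqrt d$ if $|\Phi''|\ge d$. The constant $C$ is absolute.

**Step 1: the direction and the sets $D_j$.** For the pair $I$, the function $\theta\mapsto\bar F(x\cdot\theta,\theta)$ has a critical point. Rotate the coordinates so that it is $\theta=(1,0)$. Put $\xi_m=(1,m)$, and write $\gamma_j(m)$, $b_j(m)$, $F_j(t,m)$ for the values at $\xi_m$.

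Differentiating $F_j(\gamma_j(m),m)=\bar F(x\cdot\xi_m,\xi_m)$ at $m=0$ gives
$$\gamma_j'(0)=\frac{\int z_2\,I_j(\gamma_j(0),z_2)\,dz_2}{\int I_j(\gamma_j(0),z_2)\,dz_2}.$$
Thus $(\gamma_j(0),\gamma_j'(0))$ is the center of mass of a chord, and it lies in $\Omega_j$ by convexity. Define the curve
$$y(m)=\big(\gamma_1(m)-m\gamma_1'(m),\ \gamma_1'(m)\big).$$

Let $D_1\subset\Omega_1$ be a closed disc centered at $y(0)$. Choose a nondegenerate compact interval $Z\subset(-\infty,\gamma_2'(0))$ with $\{\gamma_2(0)\}\times Z\subset\Omega_2$. Let $D_2\subset\Omega_2$ be a compact neighborhood of this segment.

By (a), there are $m_0\in(0,1/2)$ and $c_0>0$ such that the following holds for small $\varepsilon$. Every pair in $\mathcal N_\varepsilon$ is nearby, and its phases satisfy
$$y(m)\in\operatorname{int}D_1,\qquad(\gamma_2(m)-mz_2,z_2)\in\operatorname{int}D_2,\qquad\gamma_2'(m)-z_2>c_0 \tag{7}$$
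for $|m|\le2m_0$ and $z_2\in Z$.

Put $M=[-m_0,m_0]$. Fix $a_0\in C_c^\infty(-2m_0,2m_0)$ with $0\le a_0\le1$ and $a_0=1$ on $M$. Fix also $\varphi\in C_c^\infty(\operatorname{int}Z)$ with $\varphi\ge0$ and $\int\varphi=1$.

From now on $J\in\mathcal N_\varepsilon$ is given, and $\gamma_j$, $F_j$, $y$ refer to $J$. Constants written $c,C$ are independent of $J$. Constants in $O(\cdot)$, and the meaning of "large $\lambda$", may depend on $J$.

**Step 2: prescribing the phase.** Let $p\in C_c^\infty(-2m_0,2m_0)$ be small in $C^1$. Put
$$\gamma_1^*=\gamma_1+p,\qquad\gamma_2^*=\gamma_2-\frac{\alpha_1}{\alpha_2}p,\qquad w(m)=F_1(\gamma_1^*(m),m)-F_2(\gamma_2^*(m),m).$$
The function $w$ vanishes wherever $p$ does. By (7), the map $(m,z_2)\mapsto(\gamma_2^*(m)-mz_2,z_2)$ embeds $[-2m_0,2m_0]\times Z$ in $D_2$, and its first coordinate increases with $m$. Define
$$g\big(\gamma_2^*(m)-mz_2,z_2\big)=\frac{w'(m)\varphi(z_2)}{(\gamma_2^*)'(m)-z_2}, \tag{8}$$
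and let $g=0$ elsewhere.

Then $g$ is smooth, and $g\,dz=w'(m)\varphi(z_2)\,dm\,dz_2$. Consequently, for $|m|\le2m_0$,
$$\int g=0,\qquad\int_{z\cdot\xi_m\le\gamma_2^*(m)}g=w(m),\qquad\sup_\Pi\Big|\int_\Pi g\Big|\le2\|w\|_\infty. \tag{9}$$
The last bound holds because, for fixed $z_2$, a half-plane corresponds to an interval of values of $m$.

By (9), the half-planes $z\cdot\xi_m\le\gamma_1^*(m)$ and $z\cdot\xi_m\le\gamma_2^*(m)$ carry equal masses of $J_1$ and $J_2+g$, respectively. Also $\alpha_1\gamma_1^*+\alpha_2\gamma_2^*=x\cdot\xi_m$. These two conditions characterize the phases. So whenever $(J_1,J_2+g)\in\mathcal N_\varepsilon$, its first phase is exactly $\gamma_1+p$ on $M$.

First apply this with $p=\epsilon'a_0(m)m^2$. As $\epsilon'\to0$, we have $g\to0$ in $C^\infty$. The pair therefore stays in $\mathcal N_\varepsilon$, and the change in $A(x)$ tends to zero by (c) and (d). For all but countably many $\epsilon'$, the set $\{m\in M:\gamma_1''(m)=-2\epsilon'\}$ has measure zero.

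An arbitrarily small change in $A(x)$ is harmless in part 2, since $\lambda^{-\sigma}\ge1$ there. We may thus assume that $\gamma_1''\ne0$ almost everywhere on $M$.

Steps 3–5 treat the case $s<1$.

**Step 3: the coarse texture.** Put $\mu=\lambda^{1/(1+s)}$. Apply Step 2 with
$$p(m)=\varepsilon_1\lambda^{-1}a_0(m)\cos\mu m,$$
where $0<\varepsilon_1\le1/2$ will be chosen below.

We can write $w(m)=p(m)W(m,p(m))$ with $W$ smooth and independent of $\lambda$. Here
$$W(m,0)=\rho_1(\gamma_1(m),\xi_m)+\frac{\alpha_1}{\alpha_2}\rho_2(\gamma_2(m),\xi_m)\le C.$$
Hence $w^{(k)}=O(\mu^{k-1-s})$ for all $k\ge0$. For $k\le2$ and large $\lambda$, we have more precisely $|w^{(k)}|\le C\varepsilon_1\mu^{k-1-s}$.

The coordinate $m=m(z)$ in (8) satisfies $|\nabla m|\le C$ and $\nabla^km=O(\mu^{k-1})$ for $k\ge1$. Also $(\gamma_2^*)''=o(\mu)$. By the chain rule and (9), $g$ is a ripple of frequency $\mu$, and for large $\lambda$,
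$$\|g\|_\infty\le C\varepsilon_1\mu^{-s},\qquad\|\nabla g\|_\infty\le C\varepsilon_1\mu^{1-s}.$$
It follows that $\|g\|_{C^s}\le C\varepsilon_1$.

**Step 4: the fine texture.** Choose finitely many disjoint closed intervals in $M$, of total length greater than $m_0$, on which $\gamma_1''\ne0$. The curve $y$ is injective on each of them, because $\gamma_1'$ is strictly monotone there. Since $y'(m)=\gamma_1''(m)(-m,1)$, arcs from different intervals can meet only transversally. They therefore meet in finitely many points.

Remove small neighborhoods of the corresponding parameters. This leaves finitely many closed intervals $M_i$, of total length greater than $m_0$, whose arcs $y(M_i)$ are pairwise disjoint. Choose $a_i\in C_c^\infty(\operatorname{int}M_i)$ with values in $[0,1]$ and total variation at most $2$, such that $\sum_i\int a_i\ge m_0$.

Put $\Psi(r)=\int_0^\infty\beta(\tau)\sin(\tau r)\,d\tau$ and $P_z(m)=z\cdot\xi_m-\gamma_1(m)$. Define
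$$h_i(z)=\mu\int a_i(m)\,\Psi\big(\lambda P_z(m)\big)\cos(\mu m)\,dm,\qquad h=\sum_ih_i. \tag{10}$$
The Fourier transform of $h_i$ is smooth and supported in $\lambda/2\le|\xi|\le3\lambda$. So $h_i$ is a Schwartz function with integral zero.

*Each $h_i$ is bounded by an absolute constant.* The derivative $P_z'=z_2-\gamma_1'$ is monotone on $M_i$. The set where $\lambda|P_z'|\ge\mu/4$ consists of at most two intervals. On each of them, the substitution $r=\lambda P_z(m)$ gives
$$\int|\Psi(\lambda P_z)|\,dm\le4\|\Psi\|_1/\mu.$$
On the remaining interval, expand (10) into exponentials with phases $\pm\tau\lambda P_z(m)\pm\mu m$. Their derivatives in $m$ are monotone and have modulus at least $\mu/2$, since $\tau\le2$. The first van der Corput estimate bounds the integral over this interval by $C/\mu$.

*Each $h_i$ is negligible away from its arc.* We have $z-y(m)=(P_z-mP_z',P_z')$. Outside a fixed neighborhood of $y(M_i)$, the sum $|P_z|+|P_z'|$ is therefore at least a constant multiple of $1+|z|$ on $M_i$. Since $\mu/\lambda\to0$, the same holds for the $(\tau,m)$-gradient of $\tau P_z(m)\pm(\mu/\lambda)m$. All derivatives of this function are $O(1+|z|)$. Repeated integration by parts shows that, outside that neighborhood, $h_i$ and its derivatives are $O(\lambda^{-k}(1+|z|)^{-k})$ for every $k$.

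The arcs are disjoint, so $\|h\|_\infty\le C$ for large $\lambda$. Bernstein's inequality then gives $\|\nabla^kh\|_\infty\le C_k\lambda^k$. The sinogram of $h$ is $O(1)$ and has its spectrum in $|\tau|\asymp\lambda$. Its primitive in $t$ is therefore $O(1/\lambda)$, which means that $\int_\Pi h=O(1/\lambda)$ uniformly over half-planes.

Multiply $h$ by a fixed cutoff that is supported in $D_1$ and equals one near the arcs. Restore the zero integral by subtracting a multiple of a fixed bump in $D_1$. The resulting function $h^0$ differs from $h$ by $O(\lambda^{-k})$ in every Schwartz seminorm, for every $k$. Thus
$$f=\varepsilon_1\lambda^{-s}h^0$$
is a ripple of frequency $\lambda$, and $\|f\|_{C^s}\le C\varepsilon_1$ for large $\lambda$.

**Step 5: the response.** Choose $\varepsilon_1$, independently of $J$, so that $f$ and $g$ have $C^s$ norm at most $\varepsilon/2$. Set
$$J^*=(J_1,J_2+g),\qquad J^{\lambda,\pm}=(J_1\pm f,J_2+g).$$

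These pairs lie in $\mathcal N_\varepsilon$ for large $\lambda$. Indeed, $J-I$ is smooth, so its Hölder quotients are below $\varepsilon/4$ at distances less than some $d>0$. At distances at least $d$, the quotients of $f$ and $g$ tend to zero uniformly, as do their supremum norms.

Write $L_\nu^*$ for the operator formed with the first phase and first amplitude $b_1^*$ of $J^*$. On $M$, that phase is $\gamma_1+\varepsilon_1\lambda^{-1}\cos\mu m$. We have $L_\nu^*h=0$ unless $\lambda/C\le\nu\le C\lambda$. The sum $\sum_\nu L_\nu^*$ acts on (10) by replacing each plane wave $e^{iz\cdot\xi}$ with $b_1^*(\xi)^3e^{i\gamma_1^*(\xi)}$. Hence
$$\sum_\nu L_\nu^*h=\mu\sum_i\int\!\!\int_0^\infty a_i(m)\,b_1^*(m)^3\beta(\tau)\sin(\varepsilon_1\tau\cos\mu m)\cos(\mu m)\,d\tau\,dm .$$

Since $\varepsilon_1\tau\le1$, the product of the last two factors is at least $\frac12\varepsilon_1\tau\cos^2\mu m$. The amplitude $b_1^*$ is bounded below uniformly on $\mathcal N_\varepsilon$. Also $\sum_i\int a_i\cos^2(\mu m)\,dm\ge m_0/4$ for large $\lambda$. Therefore
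$$\sum_\nu L_\nu^*f\ge c\,\varepsilon_1^2\mu\lambda^{-s}=c\,\varepsilon_1^2\lambda^{-\sigma}. \tag{11}$$
This holds both for the full sum and for the sum over $\lambda/C\le\nu\le C\lambda$. In either case the contribution of $h^0-h$ is bounded by a multiple of $\|\mathscr F(h^0-h)\|_1$, which is negligible.

For part 1, apply (2) to $J^{\lambda,+}$ with $\nu\asymp\lambda$. By Lemma 6(1) with large $q$, the contributions of $J_1$, $J_2$ and $g$ decay faster than any power of $\lambda$. For $g$, this uses that $\mu/\lambda$ is a negative power of $\lambda$. By (b) and Lemma 6(2),
$$\Delta_\nu A[J^{\lambda,+}](x)=\alpha_1L_\nu^*f+O(\lambda^{1-s-\kappa}). \tag{12}$$
Sum this over the boundedly many $\nu\in[\lambda/C,C\lambda]$ and use (11). Part 1 follows.

For part 2, apply Lemma 7 to the passage from $J$ to $J^*$, with $N=\mu$. The phases and amplitudes of $J$ are smooth and fixed. Choose $q$ with $1/2<q<1/(1+s)$. Lemma 6(3) with $\kappa'=1$ gives
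$$\sum_\nu|L_\nu[\gamma_2,b_2]g|=O(\|g\|_{C^q})=O(\mu^{q-s})=o(\mu^{-\sigma}).$$
Since $\sigma\le0$, we obtain $A[J^*](x)-A[J](x)=o(\lambda^{-\sigma})$.

Now apply Lemma 7 to the passage from $J^*$ to $J^{\lambda,\pm}$, with $N=\lambda$. Adding the two increments gives
$$A[J^{\lambda,\pm}](x)-A[J](x)=\pm\alpha_1\sum_\nu L_\nu^*f+o(\lambda^{-\sigma}).$$
Part 2 follows from (11).

**Step 6: the case $s>1$.** Only part 1 is needed. By Step 2, fix one pair $J\in\mathcal N_{\varepsilon/2}$ and a closed interval $M_1\subset M$ on which $\gamma_1''\ne0$. Constants may now depend on this pair. Take $g=0$ and a bump $a_1\ge0$ on $M_1$, and replace (10) by
$$h(z)=\lambda^{1/2}\int\!\!\int_0^\infty a_1(m)\beta(\tau)\cos\big(\tau\lambda P_z(m)\big)\,d\tau\,dm .$$

The second van der Corput estimate gives $\|h\|_\infty=O(1)$. The localization in Step 4 is unchanged. So $f=\varepsilon_1\lambda^{-s}h^0$ is a ripple, and $\|f\|_{C^s}<\varepsilon/2$ for small fixed $\varepsilon_1$. Moreover,
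$$\sum_\nu L_\nu[\gamma_1,b_1]h=\lambda^{1/2}\int\!\!\int_0^\infty a_1(m)\,b_1(m)^3\beta(\tau)\,d\tau\,dm\ge c\lambda^{1/2}.$$
Formula (12) holds as before, with $J^*=J$. Since $\sigma=s-1/2$, part 1 follows. ∎

### F. Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* Take a rational point $x\in\Omega$, a rational $\sigma'>\sigma$ and an integer $k\ge1$. Consider the pairs in $X^s$ such that $|\Delta_\nu A(x)|>k\nu^{-\sigma'}$ for some $\nu\ge1$. This set is open by (d). It is dense by Proposition 5(1), because $S$ is dense in $X^s$. Every pair in the intersection of these countably many sets has property 1.

Now let $s\le s_*$. Take a rational disc $B\subset\Omega$, an integer $k\ge1$ and a sign. Consider the pairs such that $\pm\langle A,\phi\rangle>k$ for some $\phi\in C_c^\infty(B)$ with $\phi\ge0$ and $\int\phi=1$. This set is also open by (d).

To see that it is dense, fix $I\in S$, $x\in B$ and a small $\varepsilon$. By Proposition 5(2), from any pair in $\mathcal N_\varepsilon$ we can pass to another pair in $\mathcal N_\varepsilon$ and increase $\pm A(x)$ by at least a fixed $c>0$. After finitely many steps, $\pm A(x)>k$. The resulting pair is smooth, so its average is continuous in $\Omega$ by Theorem 1. A function $\phi$ concentrated near $x$ then gives $\pm\langle A,\phi\rangle>k$.

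Every pair lying in all these sets has property 2. Baire's theorem completes the proof. ∎

*Proof of Corollary 3.* Let $s>s_*$. By Theorem 1, the series $\sum_\nu\Delta_\nu A[J]$ has a summable majorant on $\bar B$ that is uniform for $J$ near $(I,I)$ in $C^s$. By (d), each term converges uniformly as $J\to(I,I)$. Thus $A[J]\to A[I,I]=I$ uniformly on $\bar B$, where $I$ has a positive minimum. For $s\le s_*$, apply Theorem 2 with $\Omega_1=\Omega_2=\Omega$. ∎

*Proof of Corollary 4.* For the upper bound, sum (c), taking $k=0$ for $\nu\le\lambda$ and $k=2$ for $\nu>\lambda$. The term $\Delta_0A$ is bounded because $|\mathscr FA|\le1$.

For the lower bound, choose $s\in(0,s_*)$ so small that $-\sigma=1/(1+s)-s>1-\eta$. Then take the family $J^{\lambda,-}$ from Proposition 5(2) with $J=I$, decreasing $\varepsilon$ if necessary. ∎
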